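# The Sample Complexity of Cross-Entropy Self-Organization on Its Easiest Uniformly Unimodal Problems

Claude

*Autonomous unpublished manuscript*

Nodes of a P2P-like application can optimize a global index by sampling their local statuses independently and reweighting the samples with a Boltzmann function. Chen, Sarrafzadeh, Low, and Zhang proposed this mechanism, called CESM, and stated that it solves unimodal problems on $N$ nodes with $O(\log N+\log(1/\delta))$ samples, where $\delta$ is the failure probability. This article determines the best bound that can replace that statement on *uniformly unimodal* problems, in which correcting any node multiplies the Boltzmann weight by at least a fixed factor $e^\beta>1$. We study the basic mechanism, with exact evaluations and no added exploration. For two statuses and $N^{-1/100}\le\delta\le1/2$, the number of samples needed on the easiest such problem is

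$$\exp\left(\left(\tfrac12+o(1)\right)(\beta^2N)^{1/3}\left(\ln\ln N+\ln\tfrac1\delta\right)^{2/3}\right).$$

The constant is also determined for every fixed number of statuses. The lower bound holds for every problem in the class, and a specially constructed problem attains it. Finally, the problem of counting correct nodes (OneMax) is shown to be much harder. For fixed $\beta$, CESM almost always fails on it unless each round contains more than $\exp(\sqrt N/\ln N)$ samples.

General Terms: Algorithms, Performance, Theory

Additional Key Words and Phrases: Self-organization, cross-entropy method, lower bound, weight collapse

## 1. INTRODUCTION

A Peer-to-Peer (P2P) application has no controller to tell each node which working mode to adopt. A convenient substitute is to let the nodes experiment. Each node picks a status at random, learns the resulting value of a system-wide *Optimization Index* ($OI$), and shifts its preferences toward statuses that coincided with high values.

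The cross-entropy-driven self-organization mechanism (CESM) of Chen et al. [2010] follows this plan. Their Theorem 1 states that $O(\log N+\log(1/\delta))$ sampled configurations suffice on unimodal problems. Its proof chooses a temperature at which every optimal status has a constant-factor advantage, and then replaces sample sums by their expectations. The cost of that replacement is not counted.

That cost cannot be read off from the theory of importance sampling. Accurate updates can require exponentially many samples, but an optimizer may tolerate inaccurate ones. Even when one sample receives nearly all the weight, the remaining weight may keep the optimal statuses alive until they recover. This article determines how many samples make such a recovery possible. For a fixed number of statuses and a fixed advantage $e^\beta$, its contributions are the following.

—A lower bound is proved for *every* uniformly unimodal problem. For fixed $\delta$ it has the form $\exp(\Omega(N^{1/3}(\ln\ln N)^{2/3}))$. The logarithmic guarantee therefore fails on each problem in the class.

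—A problem is constructed that attains this bound, including the leading constant of the exponent and its dependence on $\delta\in[N^{-1/100},1/2]$. CESM solves it although its first update puts almost all the weight on one poor sample.

—The linear problem that counts correct nodes is shown to need more than $\exp(\sqrt N/\ln N)$ samples. It is thus superpolynomially harder than the easiest problem with the same $\beta$.

These results concern the basic mechanism, which is the subject of the original theorem. They are asymptotic. They do not cover temperatures at which $\beta$ tends to zero, and they do not contradict the experiments of Chen et al., which used 300 nodes and added exploration.

Section 2 reviews earlier work and Section 3 fixes the model. Section 4 states the general bounds, Section 5 treats the two specific problems, and Section 6 concludes. The proofs of the theorems are in the appendixes.

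## 2. RELATED WORK

Relevant research falls into two groups: runtime analyses of algorithms that learn product distributions, and sample-size bounds for importance sampling.

In the first group, CESM is a univariate estimation-of-distribution algorithm with Boltzmann selection, a form of selection studied by Mühlenbein et al. [1999]. Known runtime bounds mostly concern selection by rank. For example, lower bounds of order $N\log N$ on OneMax hold for the compact genetic algorithm [Sudholt and Witt 2019] and the univariate marginal distribution algorithm [Krejca and Witt 2020]. Droste [2006] gave a bound for the compact genetic algorithm on every function with a unique optimum, of order $\sqrt N$ times its population parameter. Doerr [2021] observed that the usual arguments cannot show OneMax to be an easiest function for that algorithm. For Boltzmann weights with a fixed advantage, this article finds the sample exponent of the easiest problem and shows that OneMax does not attain it.

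In the second group, Bickel et al. [2008] proved that one weight dominates in high-dimensional Gaussian particle filters. Their analysis contains the spacing scale $\sqrt{N/\ln T}$ for $T$ samples and the device of conditioning on an order statistic. We use both. Chatterjee and Diaconis [2018] showed that accurate estimation requires a sample size roughly exponential in a Kullback–Leibler divergence, when the log-weights are concentrated. For the first update on OneMax with fixed $\beta$, this size is $e^{\Theta(N)}$. These are the closest results known to us. They describe one reweighting step and do not decide whether repeated steps find an optimum. Theorem 2 shows that repeated steps can succeed after the weights have collapsed.

Several other ideas are borrowed. The random chain in Appendix II goes back to Lubell [1966]. Our construction modifies the Royal Staircase functions of van Nimwegen and Crutchfield [2001]. It exploits interference between selected sites, familiar from population genetics [Hill and Robertson 1966; Weissman and Barton 2012]. Appendix IV uses the truncation argument of Chatterjee and Diaconis and a version of the free energy of the random energy model [Derrida 1981].

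## 3. THE MECHANISM AND UNIFORMLY UNIMODAL PROBLEMS

Each of $N$ nodes chooses one of $m\ge2$ statuses. A configuration $C$ has weight $H(C)=e^{h(C)}$, where $h=OI/\gamma$ and $\gamma>0$ is the temperature. Every node is assumed to learn $OI(C)$ exactly.

Node $i$ keeps a distribution $\theta_i$, initially uniform. In each *round*, CESM draws $T$ independent configurations from the product $\Theta$ of these distributions and sets

$$\theta_i(s)\leftarrow\frac{\sum_{t=1}^T H(C_t)\,\mathbf 1\{C_t[i]=s\}}{\sum_{t=1}^T H(C_t)}.\tag{1}$$

CESM *succeeds* if it ever samples the optimal configuration $C^*$.

Node $i$ is *right* in $C$ if $C[i]=C^*[i]$, and *wrong* otherwise. Let $x_i$ be the indicator of being right, $|x|=\sum_i x_i$, and $p_i=\theta_i(C^*[i])$. If a node is wrong in all samples of some round, then $p_i=0$ from then on, and the node is called *lost*.

**Definition.** A problem is *uniformly unimodal with margin* $\beta>0$, at temperature $\gamma$, if correcting any wrong node of any configuration increases $h$ by at least $\beta$.

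Put $1-\alpha=e^{-\beta}$. The definition is equivalent to requiring

$$E_\Theta[H\mid C[i]=s]\le(1-\alpha)\,E_\Theta[H\mid C[i]=C^*[i]]\tag{2}$$

for every node $i$, every wrong status $s$, and every product distribution of full support. One direction follows by averaging, and the other by letting $\Theta$ approach a point mass.

Inequality (2) is the form in which unimodality is used in Eq. (24) of Chen et al. Their printed definition has unnormalized expectations and the restriction $\Theta(C^*)>\epsilon$. As they note, it admits every problem with a unique optimum. It therefore admits our problems, and also an isolated optimum on a flat landscape, for which no fast guarantee is possible.

Uniform unimodality removes such examples and makes the idealized argument valid. If the sums in (1) are replaced by expectations, the odds of being wrong shrink by a factor of at least $e^\beta$ per round. After $r$ rounds, a sample then misses $C^*$ with probability at most $N(m-1)e^{-\beta r}$. Every obstruction below is thus caused by finite sampling.

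Throughout, $m$, $\beta$, and the accuracy parameter $\eta\in(0,1)$ are fixed, and $N\to\infty$. Implied constants may depend on these parameters but not on the problem. Lowering $\gamma$ preserves a margin of $\beta$.

## 4. THE BEST POSSIBLE GUARANTEE FOR CESM

Let $L$ be the logarithm of the sample size, or an upper bound on it. Define

$$\sigma^2=\frac{(m-1)N}{m^2},\qquad g=\frac{\beta\sigma}{\sqrt{2L}},\qquad \Lambda=\ln\frac{\ln N}{\delta},\qquad L^*=\left(\frac{\beta^2\sigma^2\Lambda^2}{2}\right)^{1/3}.$$

These quantities satisfy

$$L/g=(L/L^*)^{3/2}\Lambda.\tag{3}$$

Informally, the log-weight of the $r$th best initial sample trails the best by about $g\ln r$ or more. Some node is wrong in all of the best $\frac12\ln N$ samples. That node is lost in the second round once $g\ln\ln N$ exceeds $L$.

### 4.1 Limits on the Effectiveness of CESM

The following theorem is proved in Appendix II.

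**THEOREM 1.** *Let $N^{1/10}\le L\le N^{2/5}$ and $T\le e^L$. On every uniformly unimodal problem with margin $\beta$, CESM succeeds with probability at most*

$$\left(1-e^{-(1+o(1))L/g}\right)^{\lfloor(\ln N)/2\rfloor}+O\!\left(e^{-\sqrt L}\right).\tag{4}$$

For example, take $L=N^{1/4}$. Then $L/g=O(N^{-1/8})$, and (4) is $N^{-\Omega(\log N)}$. Hence polynomially many restarts with polynomial $T$ almost always fail as well.

Let $n^*$ be the least integer such that, for some uniformly unimodal problem with margin $\beta$ and some $T$, the first $n^*$ samples contain $C^*$ with probability at least $1-\delta$.

**COROLLARY 1.** *Uniformly for $N^{-1/100}\le\delta\le1/2$, we have $\ln n^*=(1+o(1))L^*$.*

PROOF. Put $L=(1-\eta)L^*$. If $T>e^L$, the first $\lfloor e^L\rfloor$ samples are uniform, so they contain $C^*$ with probability $o(1)$. If $T\le e^L$, then by (3) the bound (4) is at most

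$$\exp\left(-\tfrac13\delta(\ln N)^\eta\right)+o(\delta)<1-\delta$$

for large $N$. This proves the lower bound. Theorem 2 below gives the upper bound. □

Each sample requires an evaluation of $OI$. The lower bound therefore also rules out, for these problems and temperatures, the polylogarithmic communication bound in Corollary 1 of Chen et al.

### 4.2 The Random Strategy

Chen et al. also allow a node whose entropy is at most $\mu$ to choose uniformly with probability $\rho$. With fixed $\mu,\rho>0$, this does not help in finding the exact optimum. Whether or not a node's entropy exceeds $\mu$, its probability of being wrong is bounded away from zero. Each sample is then optimal with probability $e^{-\Omega(N)}$. Exploration parameters that shrink with $N$ are not covered by our results.

## 5. ANALYSIS OF TWO PROBLEMS

### 5.1 A Staircase Problem That Attains the Bound

Fix $\varepsilon>0$ with $(1-5\varepsilon)\sqrt{1+\eta}\ge1$, and set

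$$T=\lceil e^{(1+\eta)L^*}\rceil,\quad L=\ln T,\quad a=N^{1/20},\quad \lambda=\beta/a,\quad P=\lambda(1-2\varepsilon)L.$$

Partition the nodes into consecutive blocks $B_1,\dots,B_n$ with sizes between $N^{1/5}$ and $2N^{1/5}$, and put $B_{n+1}=\emptyset$. Let $c(x)$ be the number of leading blocks in which all nodes are right. The *staircase problem* is

$$h(x)=\beta|x|+(a-\beta)\sum_{i\in B_1\cup\dots\cup B_{c(x)+1}}x_i+(L+P)\,c(x).\tag{5}$$

For large $N$ the last two terms are nondecreasing in $x$, so the margin is at least $\beta$. The problem has the form $OI=F(\bar v)$ used by Chen et al.: the average of the local variables $v_i=2^{-i}x_i$ determines $x$, and $F$ can be obtained by interpolation.

The middle term of (5) makes the current block recover from the first round faster than the later blocks. The last term rewards completion of that block so heavily that all waiting nodes are pushed back by nearly the same amount. This keeps them from recovering together and causing an uncontrolled collapse. The process is self-correcting, because nodes that have been pushed further back get a longer stage in which to advance. Appendix III proves the following theorem.

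**THEOREM 2.** *Let $N$ be sufficiently large and $N^{-1/100}\le\delta\le1/2$. With $T=\lceil e^{(1+\eta)L^*}\rceil$, CESM solves the corresponding staircase problem within $N^2$ rounds with probability at least $1-\delta$.*

### 5.2 The Counting Problem

The *counting problem*, or OneMax, has $h(x)=\beta|x|$. Nothing in this objective schedules the recovery of the nodes. Each time the weights become unreliable, the nodes furthest behind lose the most ground. Appendix IV shows that this eventually causes a node to be lost, even for sample sizes far above $e^{L^*}$.

**THEOREM 3.** *If $T\le\exp(\sqrt N/\ln N)$, then CESM succeeds on the counting problem with probability $o(1)$.*

## 6. CONCLUSION

This article examined how far the sample guarantee for basic CESM can be repaired. On uniformly unimodal problems with a fixed margin, the best possible bound is $\exp((1+o(1))L^*)$. No problem in the class permits less, and a staircase problem tailored to the sample size attains it.

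The counting problem needs a much larger exponent, and we have no matching upper bound for it. Another open direction is to find the easiest problem when the effect of each node on $h$ is also bounded above by a constant.

## APPENDIX I

Table I. Notation Index

| Notation | Description |
|---|---|
| $N,\ m,\ T$ | Numbers of nodes, statuses, and samples per round |
| $h,\ \beta$ | Logarithm of the Boltzmann weight, and its margin |
| $x_i,\ p_i$ | Indicator and probability that node $i$ is right |
| $L$ | $\ln T$; in Theorem 1, an upper bound on $\ln T$ |
| $\sigma^2$ | Variance of the number of right nodes in a uniform sample |
| $g$ | Spacing scale $\beta\sigma/\sqrt{2L}$ |
| $L^*$ | Critical value of $L$ |

Other symbols are local to the appendix that introduces them, except for those of Lemma 1. In Appendix IV, $y^+$, $\Delta^+$, and $p_j^+$ denote values after one update.

## APPENDIX II

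This appendix proves Theorem 1. We begin with a standard binomial estimate.

Let $K\sim\mathrm{Bin}(N,1/m)$, $b_j=\Pr(K=j)$, and $Q_j=\Pr(K\ge j)$. Suppose $N^{1/10}\le L\le N^{1/2}$ and write $j=N/m+t\sigma\sqrt{2L}$. Uniformly for $1/2\le t\le2$,

$$\ln Q_j\sim-t^2L,\qquad \ln\frac{b_{j+1}}{b_j}\sim\ln\frac{Q_{j+1}}{Q_j}\sim-\frac{t\beta}{g}.\tag{6}$$

Indeed, the ratio $b_{j+1}/b_j=(N-j)/((j+1)(m-1))$ decreases in $j$. For $j-N/m=o(N)$, its logarithm is $-(1+o(1))(j-N/m)/\sigma^2+O(1/N)$. Summing from the mode and using $b_j\le Q_j\le(N+1)b_j$ gives the estimate of $\ln Q_j$. The ratio $Q_{j+1}/Q_j$ is a weighted average of the ratios $b_{l+1}/b_l$ with $l\ge j$. Indices beyond $j+g\ln^2N$ have total weight $e^{-\Omega(\ln^2N)}$, and $g\ln^2N=o(\sigma\sqrt L)$. This proves (6).

PROOF OF THEOREM 1. Put $k=\lfloor(\ln N)/2\rfloor$ and $\zeta=\sqrt L$, and consider the first round.

*Step 1: Any $k$ samples share a wrong node.* A given node is wrong in $k$ given samples with probability at least $2^{-k}$. A union bound shows that the claim fails with probability at most

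$$T^k(1-2^{-k})^N\le\exp(kL-N^{0.65})=o(e^{-\zeta}).$$

The same estimate covers sets of fewer than $k$ samples. Outside this event, no initial sample is optimal, and a node is lost immediately if $T\le k$. Assume from now on that $T>k$.

*Step 2: The upper tail of $h$ decays slowly.* Give each sample an independent uniform label, and order the pairs $(h,\text{label})$ lexicographically. Let $A$ be the event that a uniform sample exceeds a fixed pair $(u,v)$. Suppose $\Pr(A)\ge e^{-L-\zeta}$. We claim that, for positive integers $d=O(L)$,

$$\Pr(h\ge u+\beta d\mid A)\ge e^{-(1+o(1))\beta d/g}.\tag{7}$$

Assign each node an independent uniform wrong status, and then correct the nodes in a uniformly random order. Let $C^{(j)}$ be the configuration after $j$ corrections. For an independent $K$, the configuration $C^{(K)}$ is uniform. Let $f_j$ be the probability that $C^{(j)}$, with a random label, satisfies $A$. Then $\Pr(A)=\sum_jf_jb_j$. The margin gives $h(C^{(j+d)})\ge h(C^{(j)})+\beta d$.

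Let $j^*$ be the least integer with $Q_{j^*+1}\le e^{-L-2\zeta}$. Both $j^*$ and $j^*+d$ correspond to $t=1+o(1)$ in (6). Since the binomial ratios decrease,

$$\Pr(h\ge u+\beta d)\ge\sum_{j\le j^*}f_jb_{j+d}\ge e^{-(1+o(1))\beta d/g}\left(\Pr(A)-e^{-L-2\zeta}\right).$$

The event on the left implies $A$, and $e^{-\zeta}=o(1/g)$. This proves (7).

*Step 3: The leading weights are far apart.* Let $h_1\ge h_2\ge\cdots$ be the ordered values, and fix $r<T$. Given the sample of rank $r+1$, the $r$ better samples are, up to order, independent draws conditioned on the event $A$ of exceeding it. The probability of this event is distributed as the $(r+1)$th smallest of $T$ uniform variables. It is below $e^{-L-\zeta}$ with probability at most $e^{-\zeta}$. Hence

$$\Pr(h_1-h_{r+1}<\beta d)\le\left(1-e^{-(1+o(1))\beta d/g}\right)^r+e^{-\zeta}.\tag{8}$$

Apply (8) with $r=k$ and $d=\lceil(L+2\zeta)/\beta\rceil$. Its right side then has the form (4). If $T>\lfloor e^\zeta\rfloor$, apply it also with $r=\lfloor e^\zeta\rfloor$ and $d=\lceil(2L+\zeta)/\beta\rceil$. This time the right side is $O(e^{-\zeta})$, because $L/g=o(\zeta)$.

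Outside these events, the samples of rank greater than $k$ have total normalized weight at most

$$e^\zeta e^{-L-2\zeta}+Te^{-2L-\zeta}\le2e^{-L-\zeta}.$$

By Step 1, some node is wrong in all of the best $k$ samples. It enters the second round with $p_i\le2e^{-L-\zeta}$. With probability at least $1-2e^{-\zeta}$, it is wrong in every sample of that round and is lost. □

## APPENDIX III

This appendix proves Theorem 2. We first describe the initial samples when $N^{1/3}\le L=\ln T\le N^{1/2}$.

Let $U_1<\dots<U_T$ be ordered independent uniform variables, and put $K_r=\max\{j:Q_j\ge U_r\}$. The initial samples, ranked by $|x|$, can be generated by giving rank $r$ an independent uniform set of $K_r$ right nodes. Set

$$r_1=\lfloor(\ln N)/10\rfloor,\qquad r_2=\lceil4m\ln N\rceil,\qquad r_3=\lfloor e^{\sqrt L}\rfloor.$$

Fix blocks as in Section 5.1. A *rear node* is one that is wrong in all of the first $r_1$ ranks.

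**LEMMA 1.** *With probability $1-O(N^{-1/20})$, the following statements hold.*

(a) *For $r<r'\le r_3$, we have $\beta(K_r-K_{r'})=(1+o(1))g\ln(U_{r'}/U_r)+O(1)$.*

(b) *We have $\beta(K_{r_1}-K_{r_2})=O(g)$ and $\beta(K_{r_2}-K_{r_3})=\Omega(\sqrt N)$.*

(c) *Every node is right in one of the first $r_2$ ranks, and each block has at least $N^{1/10}$ rear nodes.*

PROOF. By a union bound and Chernoff's inequality, with the stated probability $U_1\ge1/(NT)$ and $r/(4T)\le U_r\le4r/T$ for $r\in\{r_1,r_2,r_3\}$. Thus $\ln(1/U_r)\sim L$ for all $r\le r_3$. Since $Q_{K_r+1}<U_r\le Q_{K_r}$, estimate (6) gives (a), and then (b). It also gives $K_r/N=1/m+o(1)$ for these ranks.

A given node is wrong in the first $r_2$ ranks with probability at most $(1-1/(2m))^{r_2}\le N^{-2}$. For the last claim, expose the first $r_1$ ranks in order. By Hoeffding's inequality for sampling without replacement, each rank is wrong on at least a $1/e$ fraction of any previously determined set of at least $N^{1/10}$ nodes, except with probability $e^{-\Omega(N^{1/10})}$. Each block therefore retains at least $N^{1/5}e^{-r_1}\ge N^{1/10}$ rear nodes. □

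PROOF OF THEOREM 2. Since (5) depends only on $x$, it suffices to follow the log-odds $\ell_i=\ln((1-p_i)/p_i)$. Put $w=2N^{1/4}$ and $M=N^{0.27}$. Note that $a|B_b|\le w$ for every block. Both $L$ and $g$ are $N^{1/3+o(1)}$, and $g=o(L)$ by (3). Also $P=N^{17/60+o(1)}$. Consequently,

$$w\ll M\ll P\asymp\lambda L\ll N^{0.3}\ll L.\tag{9}$$

*Step 1: The first round.* Given $U_r$, the smaller variables are, up to order, independent and uniform on $[0,U_r]$. Hence, for $t>0$,

$$\Pr(\ln(U_2/U_1)\le t)\le t,\qquad \Pr(\ln(U_{r_2}/U_1)>t)\le r_2e^{-t}.$$

Use $t=3N^{0.3}/g$ in the first inequality. In the second, use $t=(1-5\varepsilon)L/g$, which is at least $(1+\eta)\Lambda$ by (3). Both probabilities are $o(\delta)$. With probability $1-o(\delta)$, Lemma 1 therefore applies and gives

$$\beta(K_1-K_2)\ge2N^{0.3},\qquad \beta(K_1-K_{r_2})\le(1-4\varepsilon)L.$$

Except with probability $T2^{-3L}$, no sample is right on all of the first $\lceil3L\rceil$ nodes. The bonus $h-\beta|x|$ is then $O(L^2N^{-1/5})=o(\sqrt N)$ in every sample. By Lemma 1(b), the ranks beyond $r_3$ have total weight at most $e^{\beta K_{r_2}}$.

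Except with probability $r_3(2/3)^{N^{1/5}}=o(\delta)$, none of the first $r_3$ ranks completes $B_1$. Their bonuses then lie in $[0,w]$. For each $r\le r_2$, both the weight of rank $r$ and the total weight of the ranks from $r$ onward are thus $e^{\beta K_r+O(w)}$.

Let $d_i$ be the value of $\ell_i$ after the update, and let $D=\max_i d_i$. Nodes that are right in rank 1 have $d_i\le-N^{0.3}$. A node that is first right in rank $r\ge2$ has $d_i=\beta(K_1-K_r)+O(w)$. For all nodes of the second kind,

$$N^{0.3}\le d_i\le D\le(1-3\varepsilon)L.\tag{10}$$

By Lemma 1(b), rear nodes have $d_i=D-o(L)$.

*Step 2: Settled nodes stay reliable.* Call a node *settled* from the first time that $\ell_i\le-2M$. With all other indicators fixed, the normalized weight of a sample increases with its $x_i$. That weight is therefore negatively correlated with $1-x_i$. Summing over the samples shows that $1-p_i$ is a supermartingale. By the maximal inequality, except with probability $Ne^{-M}$, every settled node keeps $1-p_i\le e^{-M}$ forever.

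*Step 3: One round of a stage.* Stage 1 starts in round 2. In stage $b$, a *winner* is a sample that is right on all of $B_b$. The stage ends with the first round that contains a winner. Nodes of later blocks that were not settled by round 1 are called *waiting*. The state is *regular* if the following conditions hold.

(S1) The earlier blocks are settled, and every settled node has $1-p_i\le e^{-M}$.

(S2) Unsettled nodes have $\ell_i\le(1-\varepsilon)L$, and waiting nodes have $\ell_i\ge M$.

(S3) The probability $\pi=\prod_{i\in B_b}p_i$ of drawing a winner is at most $e^{-L+3w}$.

Condition on a regular state. Each probabilistic assertion in the rest of the proof fails with conditional probability at most $e^{-N^{1/5}}$, so a union bound over nodes and $N^2$ rounds costs $o(\delta)$.

Let $z$ be the vector that is right exactly on the settled nodes outside $B_b$. Put $W(x)=e^{h(x)-h(z)}$ for nonwinners and $W(x)=0$ for winners. If $x$ is right on $v$ waiting nodes, then $W(x)\le e^{w+\beta v}$. Hence $E[W^2]=O(e^{2w})$, also after conditioning on any one indicator.

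Fix an unsettled node $i$. Let $\beta_i=a$ if $i\in B_b$, and $\beta_i=\beta$ if $i$ is waiting. Consider the event that either all of $B_b\setminus\{i\}$ is right, or some node outside $B_b\cup\{i\}$ disagrees with $z$. This event is independent of $x_i$ and has probability at most

$$\pi/p_i+Ne^{-M}\le(N+1)e^{-M}.$$

Outside it, $W\ge1$, and changing $x_i$ from 0 to 1 multiplies $W$ by exactly $e^{\beta_i}$. By the Cauchy–Schwarz inequality and (9), the event contributes at most $e^{-M/3}$ to either conditional mean of $W$. Both conditional means are thus at least $1/2$, and their ratio is $e^{\beta_i}(1+O(N^{-4}))$.

Let $Z_{i0}$ and $Z_{i1}$ be the sums of $W$ over samples with $x_i=0$ and $x_i=1$, respectively. Both values of $x_i$ have probability at least $\frac12e^{-(1-\varepsilon)L}$. Each sum therefore has relative variance $O(e^{2w-\varepsilon L})$. Chebyshev's inequality gives

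$$\ln\frac{Z_{i0}}{Z_{i1}}=\ell_i-\beta_i+O(N^{-4}),\qquad Z:=Z_{i0}+Z_{i1}=e^{L+O(w)}.\tag{11}$$

By (S3) and Markov's inequality, there are at most $e^{4w}$ winners. All of them agree with $z$ outside $B_b$, since the expected number that do not is at most $Ne^{3w-M}$. There is at least one winner if $\pi\ge e^{-L+w}$, and none if $\pi\le e^{-2L}$.

Suppose there is no winner. Then (11) gives the new log-odds. Moreover $\pi<e^{-L+w}$, and $\pi$ grows by a factor of at most $2e^w$. So (S3) persists.

Suppose there is a winner. If $b=n$, it is $C^*$. Otherwise every winner has $c(x)=b$, because $B_{b+1}$ contains waiting nodes. The total weight of the winners relative to $z$ is then $Y=e^{L+P+O(w)}$. Every node of $B_b$ gets $\ell_i\le-P+O(w)$ and is settled. A waiting node has $Z_{i0}=(1-O(e^{-M}))Z$, so its log-odds become

$$\ln\frac{Z_{i0}+Y}{Z_{i1}}=\ell_i-\beta+\ln(1+Y/Z)+O(N^{-4}).\tag{12}$$

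The shift $\ln(1+Y/Z)=P+O(w)$ is the same for all waiting nodes.

*Step 4: Stability across stages.* We show by induction that stage $b$ starts in a regular state in which the unsettled nodes satisfy

$$\ell_i=d_i-D+y_b+o(1),\qquad D\le y_b\le(1-\tfrac32\varepsilon)L.\tag{13}$$

The $o(1)$ term is the sum of at most $N^2$ errors of size $O(N^{-4})$. For $b=1$, take $y_1=D$.

Conditions (10) and (13) imply (S2). They also imply (S3): whenever the rear nodes of $B_b$ have $\ell_i\ge M$, we have $\pi\le e^{-MN^{1/10}}\le e^{-2L}$. Condition (S1) follows from Steps 2 and 3.

After $t$ rounds without a winner, the log-odds of waiting nodes have decreased by $\beta t+o(1)$. Those of the still unsettled nodes of $B_b$ have decreased by $at+o(1)$. For $t\le\lceil(y_b+1)/a\rceil$ we have $\beta t=O(\lambda L)=o(N^{0.3})$, so the state stays regular.

A winner must occur within these rounds. Otherwise every node of $B_b$ would have $p_i\ge1/2$, and $\pi\ge2^{-2N^{1/5}}$ would contradict (S3). On the other hand, no winner occurs while the rear nodes of $B_b$ have $\ell_i\ge M$, and these nodes start at $y_b-o(L)$. The stage therefore lasts $\tau=(y_b+o(L))/a$ rounds.

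By (11) and (12), the first part of (13) holds in the next stage with

$$y_{b+1}=y_b-\beta\tau+P+O(w)=(1-\lambda)y_b+\lambda(1-2\varepsilon+o(1))L.$$

Here we used $w/\lambda=o(L)$, and the error is uniform in $b$. By (10), this is a convex combination of two numbers in $[D,(1-\frac32\varepsilon)L]$. The induction is complete.

The stages take $O(nL/a)=o(N^2)$ rounds in total, and the last one produces $C^*$. The total failure probability is $o(\delta)$. □

## APPENDIX IV

PROOF OF THEOREM 3. If $\ln T\le N^{1/3}$, apply Theorem 1 with $L=N^{1/3}$, for which $L/g=O(1)$. Assume therefore that $N^{1/3}\le L=\ln T\le\sqrt N/\ln N$. Put $\kappa=20\ln N$. Then

$$g^2/L=\Omega(\ln^2N),\qquad \kappa+\sqrt L=o(g).\tag{14}$$

*Step 1: An initial gap.* Let $S$ be the set of nodes that are right in one of the two best initial samples. With probability $1-o(1)$, we have $|S|=(2/m-1/m^2+o(1))N$ and Lemma 1 applies. Fix a rear node $j$. At the start of each later round, write

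$$u_i=\ln(Tp_i),\qquad u=\min_{i\in S}u_i,\qquad y=L-u,\qquad \Delta=u-u_j.$$

In round 1, each node of $S$ is right on weight at least $e^{\beta K_2}$. By Lemma 1(b), node $j$ is right on weight at most $(r_3+1)e^{\beta K_{r_1}}$. Since $U_{r_1}/U_2\to\infty$ in probability, Lemma 1(a) and (14) give $\Delta\ge g$ at the start of round 2, with probability $1-o(1)$.

Let $R\ge2$ be the first round that starts with $u_j\le-\kappa$ or $y\le1/4$. Put $R=N$ if there is no such earlier round. Steps 2–4 consider a round between 2 and $R-1$ in which $\Delta\ge g/2$. Step 5 shows that all these rounds have this property. In such a round, $u>\kappa$ and $\Delta\le2L$. The one-round estimates below fail with total conditional probability $O(N^{-3})$, so they may be assumed in all these rounds.

*Step 2: Bounds on the weight sums.* For the current distribution, define

$$\psi(t)=\ln E\,e^{t|x|},\qquad I(t)=t\psi'(t)-\psi(t)=\int_0^t v\,\psi''(v)\,dv,\qquad V=\psi''(0)>0.$$

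Tilting the distribution by $e^{t|x|}$ gives another product distribution, under which $|x|$ has mean $\psi'(t)$ and variance $\psi''(t)$. For $t\ge0$, the tilted probability that $x_i=1$ lies between $p_i$ and $e^tp_i$. Since $|\psi'''|\le\psi''$, for $0<t\le\beta$ we have

$$I(t)\asymp t^2V,\qquad tI'(t)\le2e^\beta I(t).\tag{15}$$

For $v>0$, put

$$G(v)=\min_{0<t\le\beta}\frac\beta t\,(v+\psi(t)).$$

Differentiation shows that the minimizer $t(v)$ is the largest $t\le\beta$ with $I(t)\le v$. The function $G$ is concave, and

$$G'(v)=\beta/t(v)\ge1,\qquad G(v)=v-I(t(v))+\beta\psi'(t(v)).$$

Let $Z=\sum e^{\beta|x|}$ and $Z_i=\sum x_ie^{\beta|x|}$, with sums over the samples of the round. We claim that

$$\ln Z\le G(L+\kappa),\qquad \ln Z_j\le G(u_j+\kappa),\qquad \ln Z_i\ge G(u_i-\kappa)\quad(i\in S).\tag{16}$$

For the bound on $Z_j$, take $t=t(u_j+\kappa)$. Then $Z_j^{t/\beta}\le\sum x_je^{t|x|}$, and this sum has mean at most $e^{u_j+\beta+\psi(t)}$. Markov's inequality gives the claim. The bound on $Z$ is proved in the same way.

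For the lower bound, take $t=t(u_i-\kappa)$. A sum of independent Bernoulli variables has a mode within 1 of its mean [Darroch 1964]. Apply this to the tilted distribution conditioned on $x_i=1$. We obtain an integer $\nu$ with $|\nu-\psi'(t)|\le2$ and conditional tilted probability at least $1/(N+1)$. Undoing the tilt, the expected number of samples with $x_i=1$ and $|x|=\nu$ is at least

$$e^{u_i-I(t)-2\beta}/(N+1)\ge N^{18}.$$

By Chernoff's inequality, at least half the expected number occur. Hence

$$\ln Z_i\ge u_i-I(t)+\beta\psi'(t)-4\beta-\ln(2N+2)\ge G(u_i-\kappa),$$

which proves (16).

Define the *slope* of the round as $s=G'(u-\kappa)\ge1$. By (16) and concavity,

$$y^+\le s(y+2\kappa),\qquad \Delta^+\ge\int_{u-\Delta+\kappa}^{u-\kappa}G'(v)\,dv.\tag{17}$$

Call the round *accurate* if $I(\beta)\le u-g/8$, and *inaccurate* otherwise.

*Step 3: Inaccurate rounds widen the gap.* Here $I(\beta)>u-\Delta/4$. For $v<I(\beta)$, (15) gives $d\ln t(v)/d\ln v\ge e^{-\beta}/2$. Thus, for $0<v\le u-\Delta/2$,

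$$G'(v)\ge G'(u-\Delta/4)\left(1+\frac{\Delta}{4L}\right)^{e^{-\beta}/2}\ge s\,(1+\Omega(\Delta/L)).$$

On the rest of the interval in (17), we have $G'\ge s$. Using (14),

$$\Delta^+\ge s\left(\Delta-2\kappa+\Omega(\Delta^2/L)\right)\ge s(\Delta+2\kappa).\tag{18}$$

*Step 4: Accurate rounds nearly preserve the gap.* Here $s=1$, and $\psi''(\beta)=O(L)$ by (15). Fix $i\in S$ and truncate $Z_i$ at $|x|\le\psi'(\beta)+g/(16\beta)$.

Apply Bernstein's inequality under the tilt $\beta$, conditioned on $x_i=1$. By (14), the discarded part has mean $e^{-\Omega(\ln^2N)}EZ_i$. Each retained term is at most $e^{\psi(\beta)+I(\beta)+g/16}$, while $EZ_i\ge e^{u+\psi(\beta)}$. The retained part therefore has variance at most $e^{-g/16}(EZ_i)^2$. The inequalities of Markov and Chebyshev give $Z_i=(1+O(N^{-5}))EZ_i$. The same argument applies to $Z$.

The ratio $EZ_i/EZ=p_ie^\beta/(1-p_i+p_ie^\beta)$ increases with $p_i$, so

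$$y^+=y-\beta+\ln\left(1+(e^\beta-1)e^{-y}\right)+O(N^{-5}).$$

Since $y>1/4$, each accurate round reduces $y$ by at least a positive constant. In particular, $\sum e^{-y}=O(1)$ over any run of consecutive accurate rounds.

In every round, define $\xi=Z_j/EZ_j$, where the expectation is conditional on the past, and put $\xi=1$ if $p_j=0$. In an accurate round, $p_j^+\le(1+O(N^{-5}))\xi e^\beta p_j$. Therefore

$$\Delta^+\ge\Delta-\ln\xi-O(e^{-y})-O(N^{-5}).$$

The product of the variables $\xi$ over any fixed interval of rounds has mean 1. With probability at least $1-N^{-2}$, all such products within rounds $2,\dots,N$ are at most $N^4$. Any run of accurate rounds then lowers $\Delta$ by at most $4\ln N+O(1)\le\kappa$.

*Step 5: The round $R$ comes early.* By induction, Steps 1, 3, and 4 give $\Delta\ge g-\kappa\ge g/2$ in rounds $2,\dots,R-1$.

Let $s_1,\dots,s_q$ be the slopes of the inaccurate rounds among $2,\dots,R-2$. The $l$th of these rounds, together with the accurate rounds that follow it, raises $\Delta$ to at least $s_l\Delta+\kappa$. Since $\Delta\le2L$ in rounds $2,\dots,R-1$,

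$$q\le2L/\kappa,\qquad \sum_l(s_l-1)\le\prod_ls_l\le L.\tag{19}$$

In those rounds, $0\le y\le L$. By (17), the $l$th inaccurate round increases $y$ by at most

$$\min\{L,\ (s_l-1)L+2s_l\kappa\}\le2L\ln s_l+4\kappa,$$

as one checks separately for $s_l\le2$ and $s_l>2$. By (19), these increases total $O(L\ln N)$. Each accurate round lowers $y$ by a constant. Hence $R=O(L\ln N)<N$.

*Step 6: Too little progress has been made.* In any round, Bernstein's inequality shows that all samples satisfy

$$|x|\le\sum_ip_i+O(\sqrt{VL}+L),$$

except with probability $e^{-L}$. The updated value of $\sum_ip_i$ is a weighted average of the sampled values of $|x|$, so it obeys the same bound.

In rounds $2,\dots,R-2$, apply (15) at $t=t(u-\kappa)=\beta/s$. Since $I(t)\le L$, we get $V=O(s^2L)$, so the increase is $O(sL)$. In rounds $1$, $R-1$, and $R$, use $V\le N$. By (19), the increases through round $R$ total

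$$O\left(\sqrt{NL}+L(R+L)\right)=O\left(\sqrt{NL}+L^2\ln N\right)=o(N).$$

Thus no sample through round $R$ is optimal, and round $R$ starts with $\sum_ip_i\le N/m+o(N)$.

If $y\le1/4$ held at that time, we would have $\sum_ip_i\ge e^{-1/4}|S|>1.1N/m$, a contradiction. Hence $u_j\le-\kappa$. With probability at least $1-e^{-\kappa}$, node $j$ is wrong in every sample of round $R$ and is lost. □

## REFERENCES

BICKEL, P., LI, B., AND BENGTSSON, T. 2008. Sharp failure rates for the bootstrap particle filter in high dimensions. *IMS Collections 3*, 318–329.

CHATTERJEE, S. AND DIACONIS, P. 2018. The sample size required in importance sampling. *Ann. Appl. Probab. 28*, 2, 1099–1135.

CHEN, G., SARRAFZADEH, A., LOW, C. P., AND ZHANG, L. 2010. A self-organization mechanism based on cross-entropy method for P2P-like applications. *ACM Trans. Auton. Adapt. Syst. 5*, 4, Article 15.

DARROCH, J. N. 1964. On the distribution of the number of successes in independent trials. *Ann. Math. Statist. 35*, 3, 1317–1321.

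DERRIDA, B. 1981. Random-energy model: An exactly solvable model of disordered systems. *Phys. Rev. B 24*, 5, 2613–2626.

DOERR, B. 2021. The runtime of the compact genetic algorithm on jump functions. *Algorithmica 83*, 3059–3107.

DROSTE, S. 2006. A rigorous analysis of the compact genetic algorithm for linear functions. *Natural Comput. 5*, 3, 257–283.

HILL, W. G. AND ROBERTSON, A. 1966. The effect of linkage on limits to artificial selection. *Genet. Res. 8*, 3, 269–294.

KREJCA, M. S. AND WITT, C. 2020. Lower bounds on the run time of the univariate marginal distribution algorithm on OneMax. *Theor. Comput. Sci. 832*, 143–165.

LUBELL, D. 1966. A short proof of Sperner's lemma. *J. Combin. Theory 1*, 2, 299.

MÜHLENBEIN, H., MAHNIG, T., AND OCHOA RODRIGUEZ, A. 1999. Schemata, distributions and graphical models in evolutionary optimization. *J. Heuristics 5*, 2, 215–247.

SUDHOLT, D. AND WITT, C. 2019. On the choice of the update strength in estimation-of-distribution algorithms and ant colony optimization. *Algorithmica 81*, 1450–1489.

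VAN NIMWEGEN, E. AND CRUTCHFIELD, J. P. 2001. Optimizing epochal evolutionary search: Population-size dependent theory. *Mach. Learn. 45*, 1, 77–114.

WEISSMAN, D. B. AND BARTON, N. H. 2012. Limits to the rate of adaptive substitution in sexual populations. *PLoS Genet. 8*, 6, e1002740.
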